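# A Square-Root Bound on the Tensor Rank That a Linear Matrix Representation Can Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algebraic algorithms for the canonical decomposition read the rank of a tensor off a matrix that depends linearly on the tensor. We derive an explicit upper bound on the rank that can be revealed in this way. It holds for all orders, all dimensions, all infinite fields, and matrices of any size, and it never exceeds the square root of the number of tensor entries. Hence the square unfolding is exactly optimal for $(I\times\cdots\times I)$-tensors of even order. For odd order $N\geq3$ the bound equals $2I^{(N+1)/2}/(I+1)$, and over the real or complex numbers it is attained up to a factor $1-\min(3/I,4/N)$. For small $I$ this uses a new matrix representation. For $(I\times J\times K)$-tensors with $I\leq J\leq K\leq IJ$ the bound is $K+(IJ-K)/(I+1)$. If $\epsilon$ is fixed, $I$ is large, and $K\leq\epsilon IJ/7$, we show that generic real or complex tensors of rank up to $K+(1-\epsilon)J$ can be decomposed by simultaneous matrix diagonalization, at polynomial cost in exact arithmetic.

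**Key words.** multilinear algebra, canonical decomposition, tensor rank, flattening, noncommutative rank, simultaneous matrix diagonalization

**AMS subject classifications.** 15A03, 15A69, 14N07, 68Q17

## 1. Introduction.

The rank of a higher-order tensor is in general hard to determine. De Lathauwer [4] studied a situation in which it is easy. If one dimension is at least as large as the rank, then under mild conditions the rank equals that of a matrix unfolding. Under a further condition, the rank-1 terms follow from the column space of that matrix by a simultaneous diagonalization. One would like to know how much more can be achieved by a better choice of matrix. This paper addresses that question for tensors of arbitrary order.

Section 1.1 contains the definitions, section 1.2 reviews earlier work, and section 1.3 states the results.

### 1.1. Basic definitions.

Tensors have entries in an infinite field $\mathbb F$, and all dimensions are at least 2.

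**Definition 1.1.** A nonzero outer product of $N$ vectors is a *rank-1 tensor*. A *canonical decomposition* (CANDECOMP) of a tensor $\mathcal T$ writes it as a sum of as few rank-1 tensors as possible. Their number is the *rank* of $\mathcal T$.

**Definition 1.2.** A *matrix representation* is a nonzero linear mapping $\mathbf M$ from $\mathbb F^{I_1\times\cdots\times I_N}$ to a space of matrices. We denote by $r(\mathbf M)$ the largest rank that $\mathbf M$ takes on a rank-1 tensor.

Such mappings are also called linear flattenings or rank methods. Since matrix rank is subadditive,

$$\operatorname{rank}(\mathcal T)\geq\frac{\operatorname{rank}\mathbf M(\mathcal T)}{r(\mathbf M)}.\tag{1.1}$$

When equality holds, we say that $\mathbf M$ *reveals* the rank of $\mathcal T$.

**Definition 1.3.** The *potency* $\operatorname{pot}(I_1,\ldots,I_N)$ is the supremum of the right-hand side of (1.1) over all $\mathbf M$ and all $\mathcal T$; cf. [13].

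No rank above the potency can be revealed, and (1.1) cannot prove a lower bound above $\lceil\operatorname{pot}\rceil$.

*Example* 1. For a set $S$ of modes let $I_S=\prod_{n\in S}I_n$, with $I_\emptyset=1$. The *unfolding* whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes has $r(\mathbf M)=1$. The potency is therefore at least

$$u=\max_S\min(I_S,I_{S^c}).$$

### 1.2. Matrix representations and the canonical decomposition.

The algorithm of [4] uses the $(IJ\times K)$ unfolding of an $(I\times J\times K)$-tensor and needs the rank $R$ to be at most $K$. Methods that allow $R>K$, at a cost that grows exponentially with the excess, were given in [2, 8].

Unfoldings are not the only choice. The Koszul flattenings of Landsberg and Ottaviani [19] can give larger values in (1.1). Kothari, Moitra, and Wein [18] used them to decompose generic tensors of rank up to $(1-\epsilon)(J+K)$, where $I\leq J\leq K$, $I$ is large, and $K/J$ is bounded. They also showed that representations of the special form $A\circ B\circ C\mapsto\mathbf L(A)\otimes BC^T$ cannot go beyond $J+K$.

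The first bound for arbitrary representations is due to Efremenko, Garg, Oliveira, and Wigderson [9]:

$$\operatorname{pot}(I,\ldots,I)\leq2^NI^{\lfloor N/2\rfloor}.\tag{1.2}$$

It was refined in [13] and explained geometrically by means of cactus varieties [1, 12]. For third-order tensors that approach gives $2(I+J+K-2)$. Recently, Lovitz [20] proved that for $(I\times I\times I)$-tensors no representation gives a lower bound beyond $2I-1$, and that Koszul flattenings reach this value when $I$ is odd.

For high order, the gap between (1.2) and Example 1 is exponential in $N$. If $N$ is even and $I\leq4$, then (1.2) is not even smaller than the number of entries. Thus (1.2) leaves open whether matrix representations of binary tensors stop near $2^{N/2}$ or come close to the generic rank, which is at least $2^N/(N+1)$.

### 1.3. This paper.

Call a partition $\{1,\ldots,N\}=S\cup\{n\}\cup S'$ *admissible* if $I_S\leq I_nI_{S'}$ and $I_{S'}\leq I_nI_S$. The sets $S$ and $S'$ may be empty. Admissible partitions exist, as will be seen in section 2.3. Define

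$$\kappa(I_1,\ldots,I_N)=\max_{\text{admissible}}\ \frac{I_n}{I_n+1}\,(I_S+I_{S'}).\tag{1.3}$$

Our main result is the following.

**Theorem 1.4.** *Over every infinite field, and for all $N$ and $I_1,\ldots,I_N$, we have $\operatorname{pot}\leq\kappa$. That is, every matrix representation $\mathbf M$ and every tensor $\mathcal T$ satisfy*

$$\operatorname{rank}\mathbf M(\mathcal T)\leq\kappa(I_1,\ldots,I_N)\,r(\mathbf M).$$

**Corollary 1.5.**

(a) $\operatorname{pot}\leq\sqrt{I_1I_2\cdots I_N}$, *with equality whenever there is a square unfolding. In particular,* $\operatorname{pot}(I,\ldots,I)=I^{N/2}$ *for even* $N$.

(b) $u\leq\operatorname{pot}<2u$, *whatever the order.*

(c) *For odd* $N$, $\operatorname{pot}(I,\ldots,I)\leq\kappa=2I^{(N+1)/2}/(I+1)$.

(d) *For* $I\leq J\leq K\leq IJ$, $\operatorname{pot}(I,J,K)\leq\kappa=K+(IJ-K)/(I+1)$.

The case $N=3$ of (c) gives back the limit $2I-1$ of [20], for which we claim no novelty. For general order, the factor $2^N$ in (1.2) is replaced by 1 or by $2I/(I+1)$. The next theorem shows that the second constant cannot be improved uniformly in $N$, for any $I$.

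**Theorem 1.6.**

(a) *Over every infinite field,* $\operatorname{pot}>(1-2/\min_nI_n)\,\kappa-1$.

(b) *Let* $\mathbb F=\mathbb R$ *or* $\mathbb C$, *and let* $N\geq3$ *be odd. Then*

$$\operatorname{pot}(I,\ldots,I)\geq\Big(1-\min\Big(\frac3I,\frac4N\Big)\Big)\frac{2I^{(N+1)/2}}{I+1}.$$

By Corollary 1.5(d), no matrix representation can relax the assumption $R\leq K$ of [4] by as much as $J$. For tall tensors almost all of this margin can be used.

**Theorem 1.7.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and fix $0<\epsilon<1$. Let $I$ be sufficiently large and $I\leq J\leq K\leq\epsilon IJ/7$. If*

$$R\leq K+(1-\epsilon)J,$$

*then a sum of $R$ generic rank-1 tensors of size $I\times J\times K$ has rank $R$ and a unique CANDECOMP. In exact arithmetic, the CANDECOMP can be computed by a number of operations polynomial in $IJK$ and one simultaneous diagonalization by congruence.*

Here the ratio $K/J$ need not be bounded. Once $K/J>1/\epsilon$, the bound $(1-\epsilon)(J+K)$ of [18] is smaller than $K$ itself.

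Theorem 1.4 is proved in section 2, Theorem 1.6 in section 3, and Theorem 1.7 in section 4. The upper bound concerns linear representations used through (1.1). It does not exclude nonlinear methods such as those of [7].

*Notation.* Vectors are written as italic capitals, matrices as boldface capitals, tensors as calligraphic capitals, and vector spaces in sans serif. The symbols $\circ$, $\otimes$, $\odot$, and $\wedge$ denote the outer, Kronecker, Khatri–Rao, and exterior products. The $p$th exterior power is $\Lambda^p$. A property is *generic* if it holds outside the zero set of some nonzero polynomial. Uniqueness of a CANDECOMP means uniqueness of its set of rank-1 terms.

## 2. The upper bound.

We substitute generic vectors in the modes one at a time. After each substitution the representation is brought to block triangular form, and we continue with one of the diagonal blocks. The main task is to show that the blocks cannot all be small or very oblong.

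### 2.1. Semistable sets of matrices.

**Definition 2.1.** Let $\mathbf L_1,\ldots,\mathbf L_m\in\mathbb F^{f\times e}$. A pair of subspaces $\mathsf E\subseteq\mathbb F^e$, $\mathsf F\subseteq\mathbb F^f$ is *invariant* if $\mathbf L_k\mathsf E\subseteq\mathsf F$ for all $k$. The set $\{\mathbf L_k\}$ is *semistable* [17] if $e,f>0$ and every invariant pair satisfies

$$\frac{\dim\mathsf F}{f}\geq\frac{\dim\mathsf E}{e}.$$

These notions depend only on the span of the matrices. We apply them to a representation through its range. A space that contains a nonsingular matrix is clearly semistable. We will use the following known converse.

**Theorem 2.2** (see [15], and [5] for the bound on $d$). *Let $\mathbf L_1,\ldots,\mathbf L_m\in\mathbb F^{e\times e}$ be semistable over an infinite field. For every $d\geq\max(1,e-1)$ there are $\mathbf X_k\in\mathbb F^{d\times d}$ such that $\sum_k\mathbf L_k\otimes\mathbf X_k$ is nonsingular.*

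**Lemma 2.3.** *If $\mathbf L_1,\ldots,\mathbf L_m\in\mathbb F^{f\times e}$ are semistable, then there are $d\geq1$ and $\mathbf X_k\in\mathbb F^{de\times df}$ such that $\sum_k\mathbf L_k\otimes\mathbf X_k$ is nonsingular.*

*Proof.* Consider the square matrices $\mathbf L_k\otimes\mathbf Y$, where $\mathbf Y$ runs through a basis of $\mathbb F^{e\times f}$. Given a subspace $\mathsf Z\subseteq\mathbb F^e\otimes\mathbb F^f$, let $\mathsf E$ be the smallest subspace with $\mathsf Z\subseteq\mathsf E\otimes\mathbb F^f$. The images of $\mathsf Z$ span $(\sum_k\mathbf L_k\mathsf E)\otimes\mathbb F^e$. This space has dimension at least $f\dim\mathsf E\geq\dim\mathsf Z$. Hence Theorem 2.2 applies to the matrices $\mathbf L_k\otimes\mathbf Y$. □

The next lemma is the existence of a Harder–Narasimhan filtration [14].

**Lemma 2.4.** *Every set of $(f\times e)$ matrices has a chain of invariant pairs*

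$$(0,0)=(\mathsf E_0,\mathsf F_0)\subset(\mathsf E_1,\mathsf F_1)\subset\cdots\subset(\mathsf E_h,\mathsf F_h)=(\mathbb F^e,\mathbb F^f)$$

*with the following properties. Let $e_j=\dim\mathsf E_j/\mathsf E_{j-1}$ and $f_j=\dim\mathsf F_j/\mathsf F_{j-1}$. The ratios $f_j/e_j\in[0,\infty]$ are nondecreasing. If $e_jf_j>0$, the induced mappings $\mathsf E_j/\mathsf E_{j-1}\to\mathsf F_j/\mathsf F_{j-1}$ form a semistable set.*

*Proof.* Choose an invariant pair $(\mathsf E_1,\mathsf F_1)\neq(0,0)$ for which $f_1/e_1$ is minimal. If $e_1f_1>0$, minimality implies semistability. Pass to the quotient spaces and repeat. If $f_2/e_2<f_1/e_1$, then $(f_1+f_2)/(e_1+e_2)<f_1/e_1$, contrary to the choice of the first pair. The same argument applies at each later step. □

### 2.2. Substitution in one mode.

Let $\mathbf L_{jk}\in\mathbb F^{f\times e}$, $1\leq j\leq I$, $1\leq k\leq m$. The index $j$ belongs to the mode in which we substitute, and $k$ to all other modes. Let $\mathbb K=\mathbb F(g_{ij})$ be the field of rational functions in the entries of an $(I\times I)$ matrix $\mathbf G$ of indeterminates, and put

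$$\mathbf L_k^{(i)}=\sum_{j=1}^Ig_{ij}\mathbf L_{jk}\in\mathbb K^{f\times e}.$$

The matrices $\mathbf L^{(1)}_k$ are the result of substituting one generic vector. The following lemma is the key step.

**Lemma 2.5.** *Let $\{\mathbf L_{jk}\}$ be semistable. Let $(\mathsf E',\mathsf F')\subseteq(\mathsf E'',\mathsf F'')$ be invariant pairs of $\{\mathbf L_k^{(1)}\}$ over $\mathbb K$. Put*

$$x'=\frac{\dim\mathsf E'}e,\quad y'=\frac{\dim\mathsf F'}f,\quad x''=\frac{\operatorname{codim}\mathsf E''}e,\quad y''=\frac{\operatorname{codim}\mathsf F''}f.$$

*Then*

$$(x'-Iy')+(y''-Ix'')\leq1-\frac1I.\tag{2.1}$$

*Proof.* We first find a block in which the matrices $\mathbf L_k^{(i)}$, $i\geq2$, vanish. For $i=2,\ldots,I$ let

$$\partial_i=\sum_jg_{ij}\frac{\partial}{\partial g_{1j}}$$

act entrywise on vectors and matrices over $\mathbb K$. Then $\partial_i\mathbf L_k^{(1)}=\mathbf L_k^{(i)}$.

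Since $\partial_i(\lambda V)=\lambda\,\partial_iV+(\partial_i\lambda)V$ and $\mathsf E'\subseteq\mathsf E''$, the mapping $\mathsf E'\to\mathbb K^e/\mathsf E''$ induced by $\partial_i$ is $\mathbb K$-linear. So is the induced mapping $\mathsf F'\to\mathbb K^f/\mathsf F''$. Therefore

$$\mathsf E^-=\{V\in\mathsf E':\partial_iV\in\mathsf E''\text{ for all }i\geq2\},\qquad\mathsf F^+=\mathsf F''+\sum_{i\geq2}\partial_i\mathsf F'$$

are $\mathbb K$-subspaces, and

$$\frac{\dim\mathsf E^-}e\geq x'-(I-1)x'',\qquad\frac{\operatorname{codim}\mathsf F^+}f\geq y''-(I-1)y'.\tag{2.2}$$

For $V\in\mathsf E^-$ and $i\geq2$ we have

$$\mathbf L_k^{(i)}V=\partial_i(\mathbf L_k^{(1)}V)-\mathbf L_k^{(1)}\partial_iV\in\partial_i\mathsf F'+\mathsf F''\subseteq\mathsf F^+.\tag{2.3}$$

Next we use semistability. By Lemma 2.3 there are matrices $\mathbf X_{jk}$ such that $\sum_{j,k}\mathbf L_{jk}\otimes\mathbf X_{jk}$ is nonsingular, say of order $\Delta$. Put $\mathbf Z_i=\sum_k\mathbf L_k^{(i)}\otimes\mathbf X_{ik}$. The polynomial

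$$\det(t_1\mathbf Z_1+\cdots+t_I\mathbf Z_I)\in\mathbb K[t_1,\ldots,t_I]\tag{2.4}$$

is nonzero, as one sees by setting all $t_i=1$ and $\mathbf G$ equal to the identity. It is homogeneous of degree $\Delta$, so its degree in some $t_i$ is at least $\Delta/I$. Exchanging rows 1 and $i$ of $\mathbf G$ is an automorphism of $\mathbb K$. Hence, after exchanging $\mathbf X_{1k}$ and $\mathbf X_{ik}$ for all $k$, we may assume that the degree in $t_1$ is at least $\Delta/I$.

Choose bases of $\mathbb K^e$ and $\mathbb K^f$ adapted to the chains $\mathsf E^-\subseteq\mathsf E'\subseteq\mathsf E''$ and $\mathsf F'\subseteq\mathsf F''\subseteq\mathsf F^+$. This multiplies (2.4) by a nonzero scalar. Each basis vector of $\mathbb K^e$ corresponds to $\Delta/e$ columns of the matrices $\mathbf Z_i$, and each basis vector of $\mathbb K^f$ to $\Delta/f$ rows.

Expanding the determinant, we find $\Delta$ positions, one in every row and every column, and a label $i$ for each position, such that $\mathbf Z_i$ is nonzero at that position and at least $\Delta/I$ labels equal 1. Let $P$ be the set of these positions that lie in the columns of $\mathsf E^-$. Let $Q$ be the set of those that lie outside the rows of $\mathsf F^+$.

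A position in $P$ with label 1 lies in the rows of $\mathsf F'$, because $(\mathsf E',\mathsf F')$ is invariant. There are at most $y'\Delta$ such positions. A position in $Q$ with label 1 lies outside the columns of $\mathsf E''$, because $(\mathsf E'',\mathsf F'')$ is invariant. There are at most $x''\Delta$ such positions. By (2.3), a position with any other label cannot belong to both $P$ and $Q$. Consequently,

$$(|P|-y'\Delta)+(|Q|-x''\Delta)\leq(1-1/I)\Delta.$$

The ratios $|P|/\Delta$ and $|Q|/\Delta$ are the left-hand sides in (2.2), and (2.1) follows. □

*Remark* 1. For $m=1$, relation (2.3) contains the classical fact that every matrix in a linear space maps the kernel of a matrix of maximal rank into its range. This fact implies that the noncommutative rank is at most twice the rank [10]; see also [6]. The idea of differentiating a filtration is familiar from the Grauert–Mülich theorem on vector bundles [21].

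Define the line segment

$$\Sigma_I=\{(\alpha,\beta):\ \alpha+\beta=1+1/I,\ \ 1/I\leq\alpha,\beta\leq1\}.$$

**Theorem 2.6.** *Let $\mathbf M:\mathbb F^{I_1\times\cdots\times I_N}\to\mathbb F^{f\times e}$ be a semistable matrix representation. Then there are $(\alpha_n,\beta_n)\in\Sigma_{I_n}$, $1\leq n\leq N$, such that*

$$r(\mathbf M)\geq e\prod_{n=1}^N\alpha_n\qquad\text{and}\qquad r(\mathbf M)\geq f\prod_{n=1}^N\beta_n.\tag{2.5}$$

*Proof.* We use induction on $N$, for all infinite fields at once. For $N=0$ the representation consists of the multiples of one matrix. Semistability forces this matrix to be injective and surjective, so that $r(\mathbf M)=e=f$.

Let $N\geq1$, $I=I_N$, and $r=r(\mathbf M)$. Since $\mathbb F$ is infinite, the minors of order $r+1$ of $\mathbf M(V_1\circ\cdots\circ V_N)$ vanish as polynomials in the vectors $V_n$. Hence $\mathbf M$ has rank at most $r$ on rank-1 tensors over $\mathbb K$ as well. For tensors $\mathcal B$ of order $N-1$ over $\mathbb K$, define

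$$\mathbf M'(\mathcal B)=\mathbf M\big(\mathcal B\circ(g_{11},\ldots,g_{1I})^T\big).$$

If the $\mathbf L_{jk}$ are the values of $\mathbf M$ on the standard basis, then the range of $\mathbf M'$ is spanned by the $\mathbf L_k^{(1)}$.

Lemma 2.4 puts $\mathbf M'$ in block triangular form, with diagonal blocks $\mathbf M'_j$ of size $f_j\times e_j$. Let $r_j$ be the largest rank of $\mathbf M'_j$ on a rank-1 tensor. A generic rank-1 tensor attains all these maxima, so

$$\sum_jr_j\leq r.\tag{2.6}$$

Put $x_j=e_j/e$, $y_j=f_j/f$, and

$$\omega_j=\min\Big\{\frac{I(x_j+y_j)}{I+1},\ Ix_j,\ Iy_j\Big\}.$$

With $z_+=\max(z,0)$, this can be written as

$$\Big(1+\frac1I\Big)\omega_j=x_j+y_j-(x_j-Iy_j)_+-(y_j-Ix_j)_+.\tag{2.7}$$

The blocks with $x_j>Iy_j$ come first in the chain, and together they form an invariant pair $(\mathsf E',\mathsf F')$. The blocks with $y_j>Ix_j$ come last, and all blocks before them form an invariant pair $(\mathsf E'',\mathsf F'')$ that contains the first one. Summing (2.7) and applying Lemma 2.5 gives

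$$\Big(1+\frac1I\Big)\sum_j\omega_j=2-(x'-Iy')-(y''-Ix'')\geq1+\frac1I.$$

Thus $\sum_j\omega_j\geq1$. In view of (2.6), some $j$ satisfies $\omega_j>0$ and $r_j\leq r\omega_j$.

For this $j$, let $x=x_j/\omega_j$ and $y=y_j/\omega_j$. Then $x+y\geq1+1/I$ and $x,y\geq1/I$. Put $\alpha_N=\min(x,1)$ and $\beta_N=1+1/I-\alpha_N$. This point lies in $\Sigma_I$, and $\alpha_N\leq x$, $\beta_N\leq y$.

Since $\omega_j>0$, the block $\mathbf M'_j$ is semistable. The induction hypothesis over $\mathbb K$ provides $(\alpha_n,\beta_n)\in\Sigma_{I_n}$, $n<N$, such that

$$r\geq\frac{r_j}{\omega_j}\geq ex\prod_{n<N}\alpha_n,\qquad r\geq\frac{r_j}{\omega_j}\geq fy\prod_{n<N}\beta_n.$$

This proves (2.5). □

### 2.3. The bound in terms of the dimensions.

*Proof of Theorem* 1.4. Let $e=\operatorname{rank}\mathbf M(\mathcal T)>0$. Keep $e$ rows and $e$ columns of $\mathbf M$ that form a nonsingular submatrix of $\mathbf M(\mathcal T)$. The resulting representation is semistable, and its rank on rank-1 tensors is at most $r=r(\mathbf M)$. Apply Theorem 2.6 to it, and put $t_n=\alpha_n/\beta_n\in[1/I_n,I_n]$. We obtain

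$$\frac er\leq\min\Big\{\prod_n\frac{I_n(1+t_n)}{I_n+1},\ \prod_n\frac{I_n(1+1/t_n)}{I_n+1}\Big\}.$$

The first product is $\prod_nt_n$ times the second. If $\prod_nt_n<1$, increase the $t_n$ within their intervals until their product is 1. This increases the minimum. If $\prod_nt_n>1$, decrease them in the same way. Hence

$$\frac er\leq\max\Big\{\prod_n\frac{I_n(1+t_n)}{I_n+1}:\ \prod_nt_n=1,\ \frac1{I_n}\leq t_n\leq I_n\Big\}.\tag{2.8}$$

In the variables $\log t_n$, the feasible set is a nonempty hyperplane section of a box, and the logarithm of the objective is convex. The maximum is therefore attained at a vertex, where all variables except possibly one, say $t_n$, are at an endpoint.

Let $S$ consist of the other modes $k$ with $t_k=I_k$, and $S'$ of those with $t_k=1/I_k$. Then $t_n=I_{S'}/I_S$, so the partition is admissible. A mode $k\in S$ contributes a factor $I_k$ to the objective, and a mode in $S'$ contributes 1. The maximum thus equals $I_n(I_S+I_{S'})/(I_n+1)$, which is at most $\kappa$. □

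*Proof of Corollary* 1.5. (a) For $1/I\leq t\leq I$ we have $1+t\leq(I+1)\sqrt{t/I}$. Substitute this in (2.8). The case of equality follows from Example 1.

(b) For an admissible partition, $I_S\leq I_nI_{S'}$ implies $I_S\leq u$. Likewise $I_{S'}\leq u$.

(c) Admissibility forces $|S|=|S'|=(N-1)/2$.

(d) Let $h(m)=m(I+J+K-m)/(m+1)$. The three partitions into singletons are admissible and give $h(I)$, $h(J)$, and $h(K)$. We have

$$h(I)-h(J)=\frac{(J-I)(IJ-K)}{(I+1)(J+1)}\geq0,\qquad h(I)-h(K)=\frac{(K-I)(IK-J)}{(I+1)(K+1)}\geq0.$$

An admissible partition with an empty part gives at most $I_n\leq K$. Hence $\kappa=h(I)=K+(IJ-K)/(I+1)$. □

## 3. Sharpness.

### 3.1. Large dimensions.

For $0\leq p<q$, the Koszul flattening [19] of $\mathcal T=\sum_rA_r\circ B_r\circ C_r\in\mathbb F^{q\times J\times K}$ is the mapping

$$\mathbf M_p(\mathcal T):\Lambda^p\mathbb F^q\otimes\mathbb F^K\to\Lambda^{p+1}\mathbb F^q\otimes\mathbb F^J,\qquad\Omega\otimes Z\mapsto\sum_r(C_r^TZ)\,(A_r\wedge\Omega)\otimes B_r.\tag{3.1}$$

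It is linear in $\mathcal T$, and $r(\mathbf M_p)=\binom{q-1}p$. Let $U_1,\ldots,U_q$ be the unit vectors of $\mathbb F^q$, and let $U_S$ be the exterior product of those with index in $S$. The next lemma is a form of a fact from [19]. We include a proof because the same tensor is needed in section 4.

**Lemma 3.1.** *Let $B_1,\ldots,B_q\in\mathbb F^{p+1}$ be such that any $p+1$ of them are independent, and let $C_1,\ldots,C_q\in\mathbb F^{q-p}$ be such that any $q-p$ of them are independent. Let $J\geq m(p+1)$ and $K\geq m(q-p)$. Denote by $B_r^{(b)}\in\mathbb F^J$ and $C_r^{(b)}\in\mathbb F^K$, $1\leq b\leq m$, copies of these vectors in $m$ disjoint blocks of coordinates. Then*

$$\mathcal T_0=\sum_{b=1}^m\sum_{r=1}^qU_r\circ B_r^{(b)}\circ C_r^{(b)}\tag{3.2}$$

*satisfies $\operatorname{rank}\mathbf M_p(\mathcal T_0)=mq\binom{q-1}p$.*

*Proof.* It suffices to treat one block. The vectors $(U_r\wedge U_S)\otimes B_r$, with $|S|=p$ and $r\notin S$, form a basis of $\Lambda^{p+1}\mathbb F^q\otimes\mathbb F^{p+1}$. In this basis (3.1) is block diagonal. The block belonging to $S$ has the rows $C_r^T$, $r\notin S$, and is nonsingular. The rank is $\binom qp(q-p)=q\binom{q-1}p$. □

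Vandermonde vectors satisfy the hypotheses of the lemma.

*Proof of Theorem* 1.6(a). Take a partition that attains (1.3), and group the modes to obtain a third-order tensor of size $I_n\times I_S\times I_{S'}$. Rank-1 tensors remain rank 1. Put

$$\mu=\frac{I_S+I_{S'}}{I_n+1}=\frac\kappa{I_n},\qquad m=\lceil\mu\rceil.$$

Admissibility gives $m\leq\min(I_S,I_{S'})$. Define $p$ and $q$ by $p+1=\lfloor I_S/m\rfloor$ and $q-p=\lfloor I_{S'}/m\rfloor$. Then $0\leq p<q\leq I_n$. Applying $\mathbf M_p$ to the first $q$ slices and using Lemma 3.1, we get

$$\operatorname{pot}\geq mq\geq I_S+I_{S'}-3m+2>\kappa-2\mu-1.\qquad\square$$

*Remark* 2. If $\mu$ is an integer that divides $I_S$, then $q=I_n$ in this proof, and $\operatorname{pot}=\kappa$ exactly.

### 3.2. High order.

When $I$ is small, the estimate above is weak, and we use a different construction. Let $\mathbb F=\mathbb R$ or $\mathbb C$, and consider $(I\times\cdots\times I)$-tensors of order $2\ell+1$.

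For each mode $n$, introduce variables $y_{n2},\ldots,y_{nI}$ and put $y_{n1}=1$. Call a polynomial *multiaffine* if it has degree at most 1 in the variables of each mode. Tensors correspond bijectively to linear functionals on the multiaffine polynomials, by

$$\mathcal T\Big(\prod_ny_{ni_n}\Big)=t_{i_1\ldots i_{2\ell+1}}.$$

A rank-1 tensor whose factors have first entry 1 corresponds to evaluation at a point.

Let $\mathsf W$ be the quotient of $\mathbb F^{2\ell+1}$ by the span of the all-ones vector, and let $W_1,\ldots,W_{2\ell+1}$ be the images of the unit vectors. For a set $S$ of modes, let $W_S$ be the exterior product of the $W_n$, $n\in S$. On $\mathsf H=\Lambda^\ell\mathsf W$, the exterior product is a nondegenerate bilinear form with values in $\Lambda^{2\ell}\mathsf W\cong\mathbb F$.

Let $\mathsf E$ be the space of $\mathsf H$-valued polynomials spanned by

$$\Big(\prod_{n\in S}y_{ni_n}\Big)W_S,\qquad|S|=\ell,\quad1\leq i_n\leq I.$$

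We have $W_S\wedge W_{S'}=0$ unless $S$ and $S'$ are disjoint. Hence $P\wedge Q$ is multiaffine for all $P,Q\in\mathsf E$. We define $\mathbf N(\mathcal T)$ as the matrix of the bilinear form

$$(P,Q)\mapsto\mathcal T(P\wedge Q),\qquad P,Q\in\mathsf E.\tag{3.3}$$

Its order is $e=\dim\mathsf E$.

**Lemma 3.2.** *We have $r(\mathbf N)=\binom{2\ell}\ell$ and*

$$\frac e{r(\mathbf N)}=\sum_{a=0}^\ell\binom\ell a(I-1)^a\frac{2\ell+1}{2\ell+1-a}\geq\Big(1-\frac1{2\ell+2}\Big)\frac{2I^{\ell+1}}{I+1}.$$

*Proof.* If $\mathcal T$ is an evaluation, then (3.3) is the pullback of the form on $\mathsf H$ under evaluation $\mathsf E\to\mathsf H$. This mapping is onto because $\mathsf E$ contains the constants. The rank is therefore $\dim\mathsf H=\binom{2\ell}\ell$. Multiples of evaluations are dense among the rank-1 tensors, which proves the first claim.

A monomial of degree $a$ involves a set $S$ of $a$ modes. In $\mathsf E$ its coefficient ranges freely over $W_S\wedge\Lambda^{\ell-a}\mathsf W$. Hence

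$$e=\sum_{a=0}^\ell\binom{2\ell+1}a(I-1)^a\binom{2\ell-a}{\ell-a}.$$

Division by $\binom{2\ell}\ell$ gives the stated sum. That sum is $I^\ell$ times the mean of $(2\ell+1)/(2\ell+1-a)$, where $a$ is binomially distributed with mean $\ell(1-1/I)$. By Jensen's inequality it is at least

$$\frac{I^\ell(2\ell+1)}{\ell+1+\ell/I}\geq\frac{I^\ell(2\ell+1)}{(\ell+1)(1+1/I)}.\qquad\square$$

**Lemma 3.3.** *The representation $\mathbf N$ is semistable.*

*Proof.* Call a pair of subspaces $\mathsf P,\mathsf Q\subseteq\mathsf E$ orthogonal if $P\wedge Q=0$ for all $P\in\mathsf P$ and $Q\in\mathsf Q$. If $\mathbf N$ is not semistable, some orthogonal pair has $\dim\mathsf P+\dim\mathsf Q>e$. We use the standard fact that an extremal pair can be chosen canonically.

Suppose that $(\mathsf P_1,\mathsf Q_1)$ and $(\mathsf P_2,\mathsf Q_2)$ both maximize the sum of the dimensions. The pairs $(\mathsf P_1+\mathsf P_2,\mathsf Q_1\cap\mathsf Q_2)$ and $(\mathsf P_1\cap\mathsf P_2,\mathsf Q_1+\mathsf Q_2)$ are orthogonal, and their dimensions add up to twice the maximum. So they are maximizing too. It follows that there is a unique maximizing pair $(\mathsf P,\mathsf Q)$ with $\mathsf P$ largest. Both spaces are nonzero.

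Translations of the variables preserve $\mathsf E$ and orthogonality. So do permutations of the modes, acting on the variables and on the $W_n$ simultaneously. By uniqueness, both operations preserve $\mathsf P$ and $\mathsf Q$.

A nonzero translation-invariant space of polynomials is closed under differentiation, so it contains a nonzero constant. The symmetric group acts irreducibly on $\mathsf H$ [11, Proposition 3.12]. Therefore both $\mathsf P$ and $\mathsf Q$ contain all of $\mathsf H$. This contradicts the nondegeneracy of the form on $\mathsf H$. □

*Proof of Theorem* 1.6(b). Since $\kappa\geq I$, part (a) gives $\operatorname{pot}\geq(1-3/I)\kappa$.

For the other estimate, write $N=2k+1$, and put $\ell=\lfloor k/4\rfloor$ and $d=I^{k-\ell}$. View a tensor of order $N$ as a $(d\times d)$ array of tensors of order $2\ell+1$, and apply $\mathbf N$ to each of them. This gives a representation $\mathbf M$ by matrices of order $de$. Its value on a rank-1 tensor is the Kronecker product of a rank-1 matrix and a value of $\mathbf N$ on a rank-1 tensor. Hence $r(\mathbf M)=r(\mathbf N)$.

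We have $e\leq\binom{2\ell+1}\ell I^\ell\leq4^\ell I^\ell\leq I^{3\ell}\leq d$. By Lemma 3.3 and Theorem 2.2, some value of $\mathbf M$ is nonsingular. Lemma 3.2 now gives

$$\operatorname{pot}\geq\frac{de}{r(\mathbf N)}\geq\Big(1-\frac1{2\ell+2}\Big)\kappa.$$

Finally, $2\ell+2\geq(k+1)/2>N/4$. □

*Example* 2. For $I=2$ and $\ell=1$ we have $e=5$ and $r(\mathbf N)=2$. Taking $d=4$ gives a $(20\times20)$ representation of binary tensors of order 7. The potency of this format thus lies between 10 and $32/3$, while unfoldings give 8. As the odd order $N$ grows, the potency of binary tensors is asymptotic to $\frac43\,2^{(N-1)/2}$.

## 4. The third-order case.

### 4.1. Deterministic uniqueness condition and algorithm.

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and consider

$$\mathcal T=\sum_{r=1}^RA_r\circ B_r\circ C_r\in\mathbb F^{I\times J\times K}.\tag{4.1}$$

The algorithm of [4] starts from the span of the matrices $A_rB_r^T$. If $R>K$, the slices of $\mathcal T$ no longer provide this space. We recover a projection of it by solving a linear system. The idea of extracting rank-1 matrices from the range of a Koszul flattening is taken from [18].

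Choose $1\leq p<q\leq I$. Let $\tilde A_r$ consist of the first $q$ entries of $A_r$, and let $\tilde{\mathcal T}$ be the corresponding subtensor. For $\mathbf X=\sum_iU_iX_i^T\in\mathbb F^{q\times J}$ and $\Omega\in\Lambda^p\mathbb F^q$, write $\mathbf X\wedge\Omega=\sum_i(U_i\wedge\Omega)\otimes X_i$. Define

$$\mathsf V=\{\mathbf X\in\mathbb F^{q\times J}:\ \mathbf X\wedge\Omega\in\operatorname{range}\mathbf M_p(\tilde{\mathcal T})\text{ for all }\Omega\in\Lambda^p\mathbb F^q\}.\tag{4.2}$$

We also need the symmetric bilinear mapping of [4],

$$(\Phi(\mathbf X,\mathbf Y))_{ijkl}=x_{ik}y_{jl}+y_{ik}x_{jl}-x_{il}y_{jk}-y_{il}x_{jk}.$$

It satisfies $\Phi(\mathbf X,\mathbf X)=0$ exactly when $\mathbf X$ has rank at most 1.

**Theorem 4.1.** *Assume that*

(i) $\operatorname{rank}\mathbf M_p(\tilde{\mathcal T})=R\binom{q-1}p$;

(ii) $\dim\mathsf V=R$;

(iii) *the tensors $\Phi(\tilde A_sB_s^T,\tilde A_tB_t^T)$, $s<t$, are linearly independent;*

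(iv) $\mathbf B\odot\mathbf C$ *has full column rank.*

*Then $\mathcal T$ has rank $R$, its CANDECOMP (4.1) is unique, and Algorithm 4.1 computes it.*

*Proof.* By (i) and (1.1), the rank is $R$. Consider any decomposition of $\mathcal T$ into $R$ terms, and let $\mathbf X_r$ be its matrices $\tilde A_rB_r^T$. The range of $\mathbf M_p(\tilde{\mathcal T})$ is contained in the sum of the spaces $\mathbf X_r\wedge\Lambda^p\mathbb F^q$, each of dimension at most $\binom{q-1}p$. By (i), all these spaces are nonzero and

$$\operatorname{range}\mathbf M_p(\tilde{\mathcal T})=\bigoplus_{r=1}^R\mathbf X_r\wedge\Lambda^p\mathbb F^q.\tag{4.3}$$

Hence the $\mathbf X_r$ are linearly independent elements of $\mathsf V$. By (ii), they form a basis.

For the decomposition (4.1) and $\mathbf X=\sum_r\lambda_r\mathbf X_r$, we have $\Phi(\mathbf X,\mathbf X)=2\sum_{s<t}\lambda_s\lambda_t\Phi(\mathbf X_s,\mathbf X_t)$. By (iii), the only rank-1 matrices in $\mathsf V$ are multiples of the $\mathbf X_r$. So these matrices are the same in every decomposition, up to order and scaling. They determine $\mathbf C$ from $\tilde{\mathcal T}$, and then (iv) determines $\mathbf A$ from $\mathcal T$.

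The remaining argument is that of [4]. Let $\mathbf E_1,\ldots,\mathbf E_R$ be a basis of $\mathsf V$, and write $\mathbf X_r=\sum_sw_{sr}\mathbf E_s$. By (iii), a symmetric matrix $\mathbf Y$ satisfies $\sum_{s,t}y_{st}\Phi(\mathbf E_s,\mathbf E_t)=0$ if and only if $\mathbf W^{-1}\mathbf Y\mathbf W^{-T}$ is diagonal. For two generic solutions $\mathbf Y$ and $\mathbf Y'$, the matrix $\mathbf Y'\mathbf Y^{-1}$ has distinct eigenvalues, and its eigenvectors are the columns of $\mathbf W$. □

> **Algorithm 4.1**
>
> *In:* $\mathcal T$, $p$, $q$ satisfying the conditions of Theorem 4.1.
>
> *Out:* the rank $R$ and the factor matrices $\mathbf A$, $\mathbf B$, $\mathbf C$.
>
> 1. Form $\mathbf M_p(\tilde{\mathcal T})$ and set $R=\operatorname{rank}\mathbf M_p(\tilde{\mathcal T})/\binom{q-1}p$.
> 2. Compute a basis $\mathbf E_1,\ldots,\mathbf E_R$ of the space (4.2).
> 3. Compute a basis $\mathbf Y_1,\ldots,\mathbf Y_R$ of the symmetric solutions of $\sum_{s,t}y_{st}\Phi(\mathbf E_s,\mathbf E_t)=0$.
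> 4. Find $\mathbf W$ such that $\mathbf Y_r=\mathbf W\mathbf D_r\mathbf W^T$, with all $\mathbf D_r$ diagonal.
> 5. Factor $\sum_sw_{sr}\mathbf E_s=\tilde A_rB_r^T$ for each $r$.
> 6. Solve the linear equations $\tilde{\mathcal T}=\sum_r\tilde A_r\circ B_r\circ C_r$ for $\mathbf C$.
> 7. Solve the linear equations (4.1) for $\mathbf A$.

The matrix in step 1 has size $\binom q{p+1}J\times\binom qpK$. For fixed $p$, all matrices in the algorithm have size polynomial in $IJK$, even when $q=I$.

### 4.2. Generic uniqueness condition.

**Lemma 4.2.** *Let $p\geq1$, $p+2\leq q\leq I$, $J\geq m(p+1)$, $K\geq m(q-p)$, and $R\leq m(q-1)$. Then conditions* (i) *and* (ii) *hold generically.*

*Proof.* We first give one example. By Lemma 3.1 and subadditivity of matrix rank, the sum of any $R$ of the terms in (3.2) satisfies (i).

Take all $m(q-1)$ terms with $r<q$. Let $\mathsf B_r$ be the span of $B_r^{(1)},\ldots,B_r^{(m)}$. Any $p+1$ of these subspaces are independent. By (4.3), the range of the flattening is

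$$\bigoplus_{|S|=p+1}U_S\otimes\sum_{r\in S\setminus\{q\}}\mathsf B_r.$$

Therefore, if $\mathbf X=\sum_iU_iX_i^T$ lies in $\mathsf V$, then

$$X_i\in\sum_{r\in S\setminus\{q\}}\mathsf B_r\qquad\text{whenever }|S|=p+1\text{ and }i\in S.\tag{4.4}$$

Fix $i$. Choose a set $S_0\subseteq\{1,\ldots,q-1\}$ of size $p+1$ that contains $i$ if $i<q$. Apply (4.4) to $S=(S_0\setminus\{s\})\cup\{q\}$ for every $s\in S_0\setminus\{i\}$, and intersect the resulting spaces. This gives $X_i\in\mathsf B_i$ for $i<q$, and $X_q=0$. Thus $\mathsf V$ is spanned by the matrices $U_r(B_r^{(b)})^T$, $r<q$, and (ii) holds.

If only $R$ of these terms are kept, the new space $\mathsf V$ is contained in the old one. Since the sum (4.3) is direct, its elements have coefficient zero on the omitted matrices. So (ii) holds for every $R\leq m(q-1)$.

Condition (i) says that the rank is as large as possible, so it holds generically. Where it holds, $\dim\mathsf V\geq R$. Fix a minor of order $R\binom{q-1}p$ that is nonzero in the example. Where this minor does not vanish, $\mathsf V$ is the kernel of a matrix whose entries are rational functions of the factors, without poles. The kernel has dimension $R$ in the example, and hence dimension at most $R$ generically. □

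For condition (iii) we use a result of Dastidar, Weicht, and Wein [3, Theorem 2.5]. In our notation, it states that (iii) holds for $R$ generic real rank-1 matrices of size $q\times J$ whenever

$$R\leq\tfrac12(q-1)(J-2).\tag{4.5}$$

Since (iii) means that some minor is nonzero, the complex case follows. We do not use the larger generic bound stated in [4], because an error in its proof was pointed out in [16].

**Theorem 4.3.** *Let $p\geq3$ and $p+1\leq J\leq K$. Put $m=\lfloor J/(p+1)\rfloor$ and $q=p+\lfloor K/m\rfloor$, and assume $q\leq I$. If $R\leq m(q-1)$, and in particular if*

$$R\leq K+(p-2)m,$$

*then the conditions of Theorem 4.1 hold for generic $\mathbf A$, $\mathbf B$, $\mathbf C$.*

*Proof.* We have $K+(p-2)m<m(q-1)\leq K+(p-1)m$. Conditions (i) and (ii) follow from Lemma 4.2. Since $J-2\geq4m-2\geq2m$, inequality (4.5) holds, and this gives (iii). Finally, $R\leq K+J\leq JK$. Hence (iv) holds when the $B_r\otimes C_r$ are distinct unit vectors, and therefore generically. □

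*Proof of Theorem* 1.7. Take $p=\lceil4/\epsilon\rceil$, so that $4/\epsilon<p+1\leq6/\epsilon$. For large $I$ we have $m(I-p)\geq(\epsilon J/6-1)(I-p)\geq K$, and hence $q\leq I$. For large $I$ we also have

$$(p-2)m\geq\Big(1-\frac3{p+1}\Big)J-p\geq(1-\epsilon)J.$$

The result follows from Theorems 4.1 and 4.3. □

*Example* 3. Consider $(12\times12\times27)$-tensors. The algorithm of [4] requires $R\leq27$. With $p=3$, $m=3$, and $q=12$, Algorithm 4.1 works generically for $R\leq33$. By Remark 2, the potency of this format is exactly 36.

## 5. Conclusion.

We have bounded, for every order and all dimensions, the tensor rank that can be read off a matrix depending linearly on the tensor. The bound is at most the square root of the number of entries, and less than twice the largest rank that an unfolding can have. When a square unfolding exists, no representation of any size has a longer reach. For real or complex $(I\times\cdots\times I)$-tensors of odd order at least 3, the bound is asymptotically exact as the number of entries grows.

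For tall third-order tensors, the assumption that the rank does not exceed the largest dimension $K$ can be relaxed only by less than the second largest dimension $J$. When $I$ is large and $K$ is a small fraction of $IJ$, a simultaneous matrix diagonalization yields the generic CANDECOMP in almost all of this range. The behavior of the algorithm under noise has not been analyzed.

The bound is not attained for every format. For instance, generic complex $(2\times J\times J)$-tensors have rank $J$, whereas $\kappa=4J/3$. We have not determined the exact potency for all formats with small dimensions and no square unfolding.

## References

[1] J. Buczyński, *Cactus barriers*, preprint, arXiv:2602.11309, 2026.

[2] H. Chen and L. Rademacher, *Overcomplete order-3 tensor decomposition, blind deconvolution, and Gaussian mixture models*, SIAM J. Math. Data Sci., 4 (2022), pp. 336–361.

[3] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, preprint, arXiv:2504.17947, 2025.

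[4] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[5] H. Derksen and V. Makam, *Polynomial degree bounds for matrix semi-invariants*, Adv. Math., 310 (2017), pp. 44–63.

[6] H. Derksen and V. Makam, *On non-commutative rank and tensor rank*, Linear Multilinear Algebra, 66 (2018), pp. 1069–1084.

[7] M. Doležálek and M. Michałek, *Nonlinear methods for tensors: Determinantal equations for secant varieties beyond cactus*, preprint, arXiv:2602.12762, 2026.

[8] I. Domanov and L. De Lathauwer, *Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 636–660.

[9] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, *Barriers for rank methods in arithmetic complexity*, in Proceedings of ITCS, 2018; arXiv:1710.09502.

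[10] M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Sém. Lothar. Combin., 52 (2004), article B52f.

[11] W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, New York, 1991.

[12] M. Gałązka, *Vector bundles give equations of cactus varieties*, Linear Algebra Appl., 521 (2017), pp. 254–262.

[13] A. Garg, V. Makam, R. Oliveira, and A. Wigderson, *More barriers for rank methods, via a "numeric to symbolic" transfer*, in Proceedings of FOCS, 2019.

[14] L. Hille and J. A. de la Peña, *Stable representations of quivers*, J. Pure Appl. Algebra, 172 (2002), pp. 205–224.

[15] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, *Constructive non-commutative rank computation is in deterministic polynomial time*, Comput. Complexity, 27 (2018), pp. 561–593.

[16] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proceedings of FOCS, 2023.

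[17] A. D. King, *Moduli of representations of finite dimensional algebras*, Quart. J. Math. Oxford Ser. (2), 45 (1994), pp. 515–530.

[18] P. K. Kothari, A. Moitra, and A. S. Wein, *Overcomplete tensor decomposition via Koszul–Young flattenings*, preprint, arXiv:2411.14344, 2024.

[19] J. M. Landsberg and G. Ottaviani, *New lower bounds for the border rank of matrix multiplication*, Theory Comput., 11 (2015), pp. 285–298.

[20] B. Lovitz, *Explicit tensors beyond the linear flattening barrier*, preprint, arXiv:2610.08504, 2026.

[21] C. Okonek, M. Schneider, and H. Spindler, *Vector Bundles on Complex Projective Spaces*, Birkhäuser, Boston, 1980.
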